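\documentclass[authoryear,1p,11pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of the separation of the largest eigenvalues for genotype data from discrete subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Bryc, Bryc and Silverstein on the separation of the largest eigenvalues of the uncentered covariance matrix of genotype data. The theorem rests on a sharp bound for the norm of a random matrix. We obtain that bound by averaging over one row and one column and applying the Cauchy--Schwarz inequality, with no counting of paths, Gaussian comparison or resolvents.
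\end{abstract}

\end{frontmatter}

\section{Introduction}

Principal component analysis is a standard way to look for population structure in genotype data, and the number of large eigenvalues is used to estimate how many subpopulations a sample contains \citep{Patterson:2006}. Such an estimate requires a cutoff between the eigenvalues that reflect structure and those that reflect sampling noise.

\citet[Theorem 1]{Bryc:2013} justified an explicit cutoff. For $M$ individuals from $K$ subpopulations typed at $N$ markers, they found the asymptotic size of the $K$ largest eigenvalues of the uncentered sample covariance matrix, and showed that the others, suitably scaled, are asymptotically at most $(1+F)/2$, where $F$ measures inbreeding. The difficulty lies in one fact: a matrix with bounded, independent, centered entries of variance at most $t$ has norm at most $(1+o(1))\sqrt t\,(\sqrt M+\sqrt N)$. No constant factor may be lost here, since it would change the cutoff. They take this fact from \citet{Couillet:2011}, who extend the combinatorial argument of \citet{Yin:1988}.

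In this paper we prove the whole theorem, including the norm bound, by an elementary argument. The closest earlier work is that of \citet{Bandeira:2026}, who bound a Gaussian matrix through its action on vectors whose coordinates are polynomials of low degree in the Gaussian variables. We use the same strategy. Their estimate of that action relies on Hermite polynomials and commutation relations. Ours comes from a four-term identity, equation \eqref{Split} below, which applies directly to the discrete, asymmetric and unequal distributions of genotypes. To our knowledge this step is new.

Apart from the basic properties of conditional expectation, the proof uses only the inequalities of Cauchy--Schwarz and Markov, the Borel--Cantelli lemma, and Weyl's inequality for singular values.

\section{Methods}\label{Sec:Model}

We use the model and notation of \citet{Bryc:2013}. The data form an $M\times N$ matrix $\mC$, in which $C_{i,j}\in\{0,1,2\}$ is the genotype of individual $i$ at marker $j$. The number $K$ of subpopulations is fixed, subpopulation $r$ contributes $M_r\geq1$ rows, and $N>M=M_1+\dots+M_K>K$. The entries of $\mC$ are independent. If individual $i$ belongs to subpopulation $r$, then with $p=p_r(j)$,
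\begin{equation}\label{Law}
\begin{aligned}
\Pr(C_{i,j}=0)&=(1-p)^2+F_{r,j}\,p(1-p),\\
\Pr(C_{i,j}=1)&=2p(1-p)(1-F_{r,j}),\\
\Pr(C_{i,j}=2)&=p^2+F_{r,j}\,p(1-p).
\end{aligned}
\end{equation}
Here $p_r(j)\in[0,1]$ is an allele frequency and $F_{r,j}\in[0,1]$ is an inbreeding parameter. Put
$$
F=\sup_{r,j}F_{r,j},\qquad t=\frac{1+F}{2}.
$$

The sample sizes depend on $N$. As $N\to\infty$, we assume that $M\to\infty$ and
\begin{equation}\label{Limits}
\frac MN\to d\geq0,\qquad \frac{M_r}{M}\to c_r>0,\qquad
\frac1N\sum_{j=1}^Np_r(j)p_s(j)\to m_{r,s}.
\end{equation}
The allele frequencies may be random. In that case independence and \eqref{Law} hold conditionally on all the frequencies, and the last limit in \eqref{Limits} holds with probability one.

The theorem compares the eigenvalues of the random $M\times M$ matrix $\mX_N$ with those of the deterministic $K\times K$ matrix $\mQ$, where
\begin{equation}\label{XQ}
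\mX_N=\frac{\mC\mC'}{(\sqrt M+\sqrt N)^2},\qquad
[\mQ]_{r,s}=\sqrt{c_rc_s}\,m_{r,s},
\end{equation}
and a prime denotes the transpose. We also record how far the frequencies are from $1/2$, the value at which a genotype has the largest variance:
\begin{equation}\label{delta}
\delta_N=\min_{1\le r\le K}\frac1N\sum_{j=1}^N\bigl(2p_r(j)-1\bigr)^2,\qquad
\delta=\liminf_{N\to\infty}\delta_N\in[0,1].
\end{equation}
No assumption is made on $\delta$.

\section{Results and Discussion}

In this section we describe the estimate behind the proof and compare it with other routes to the theorem. The noise matrix $\mV=\mC-\E\mC$ has independent centered entries bounded by $2$. Let $a^2$ and $b^2$ be the largest column sum and the largest row sum of their variances. Lemma \ref{L:norm} shows that the spectral norm satisfies
\begin{equation}\label{Moment}
\E\|\mV\|^{2k}\leq M\,(a+b+2k)^{2k},\qquad k=1,2,\dots
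\end{equation}
Since $a\leq\sqrt{tM}$ and $b\le\sqrt{tN}$, any $k$ with $\log N\ll k\ll\sqrt N$ gives the sharp constant. The term $a$ comes from averaging over a row and the term $b$ from averaging over a column. The error $2k$ is small because a monomial of degree $k$ involves at most $k$ rows and $k$ columns.

\subsection{Comparison with earlier arguments}

The classical proofs of sharp norm bounds expand the trace of a high power into closed paths, classify the paths by their repeated edges and vertices, and count each class \citep{Geman:1980,Furedi:1981,Yin:1988}. \citet{Bandeira:2016} and \citet{Latala:2018} compare the path expansion with that of an auxiliary matrix, whose norm must then be bounded separately. We also use the trace of a high power, but we never expand it.

A second route compares $\mV$ with a Gaussian matrix \citep{Brailovskaya:2024,Tropp:2026}. The bound needed here follows quickly from Corollary 1.4 of the latter paper, as in its Section 1.6.1. That route uses Lindeberg's method, Stahl's theorem on the trace exponential, Gaussian concentration and Chevet's inequality. A third route adds the rows one at a time and moves a barrier controlled by the resolvent \citep{Chafai:2018,Webb:2026}. These results are stated for isotropic rows, and their proofs need tail bounds for quadratic forms and estimates of corrections to the barrier.

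\citet[Section 2]{Bandeira:2026} avoid both path counting and interpolation. They split multiplication by a Gaussian matrix into creation and annihilation operators, and control the error by the number operator. The first two terms of \eqref{Split} play the part of that splitting, and Lemma \ref{L:degree} plays the part of their bound on the number operator. Their random matrix theorems concern Gaussian entries. For other distributions they refer to universality theorems, and announce a further paper. In our argument each of the two main terms is bounded by computing the variance of a sum of independent variables, so we need neither commutation relations nor a universality step.

\subsection{A bound for finite samples}

Estimate \eqref{Moment} holds for all $M$ and $N$. Together with \eqref{Bulk} and Markov's inequality, it shows that the $(K+1)$-st largest eigenvalue of $\mX_N$ satisfies
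\begin{equation}\label{Finite}
\Pr\bigl(\La_{K+1}>x\bigr)\leq
\frac{M}{x^k}\left(\sqrt t+\frac{2k}{\sqrt M+\sqrt N}\right)^{2k},
\qquad x>0,\quad k=1,2,\dots
\end{equation}
For example, the three-population HapMap sample in \citet{Bryc:2013} has $M=297$ and $N=736750$. For these dimensions, $k=40$ gives $\Pr(\La_{K+1}>2t)\leq297\cdot(0.8)^{80}<10^{-5}$ for every $F$. This is a statement about the model, which excludes linkage disequilibrium and related individuals.

\section{Theory}

We now state and prove the separation theorem under the assumptions of Section \ref{Sec:Model}. It is Theorem 1 of \citet{Bryc:2013}, with the middle term in \eqref{Small} added.

\begin{theorem}\label{T1}
Denote by $\La_1(N)\geq\dots\geq\La_M(N)$ the eigenvalues of $\mX_N$, and by $\la_1\geq\dots\geq\la_K$ those of $\mQ$. With probability one,
\begin{equation}\label{Small}
\limsup_{N\to\infty}\La_{K+1}(N)\leq
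\frac{1+F}{2}\left(\frac{\sqrt d+\sqrt{1-\delta}}{\sqrt d+1}\right)^2
\leq\frac{1+F}{2},
\end{equation}
and
\begin{equation}\label{Large}
\lim_{N\to\infty}\left(\frac1{\sqrt M}+\frac1{\sqrt N}\right)^2\La_r(N)=4\la_r,
\qquad r=1,\dots,K.
\end{equation}
\end{theorem}

\begin{remark}
\citet{Bryc:2013} write the first conclusion as $\La_{K+1}(N)\leq(1+F)/2$ as $N\to\infty$, and prove it as a bound on the upper limit. If $\delta>0$, then \eqref{Small} shows that the inequality itself holds, strictly, for all large $N$. This covers their model of independent markers whose frequencies have densities $\varphi_r$, since the strong law of large numbers then gives $\delta=\min_r\int_0^1(2x-1)^2\varphi_r(x)\,dx>0$. If also $\la_K>0$, then $\La_K(N)\to\infty$ by \eqref{Large}, so with probability one exactly $K$ eigenvalues exceed the cutoff for all large $N$.
\end{remark}

\begin{remark}
The proof allows $d=0$ and singular $\mQ$. It does not use the joint distribution of the matrices for different $N$. Thus we do not need the original assumptions that the blocks of $\mC$ are corners of infinite arrays and that each $M_r$ is nondecreasing in $N$.
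\end{remark}

\subsection{Proof of Theorem \ref{T1}}

By conditioning, we may treat the allele frequencies as fixed numbers that satisfy \eqref{Limits}. Write $\mC=\E\mC+\mV$. The entries of $\mV$ are independent and centered, and $|V_{i,j}|\leq2$. For an individual $i$ from subpopulation $r$, formulas \eqref{Law} give $\E C_{i,j}=2p_r(j)$ and
$$
\E V_{i,j}^2=2(1+F_{r,j})\,p_r(j)\bigl(1-p_r(j)\bigr)
\leq t\Bigl(1-\bigl(2p_r(j)-1\bigr)^2\Bigr).
$$
Therefore
\begin{equation}\label{ab}
a:=\max_j\Bigl(\sum_i\E V_{i,j}^2\Bigr)^{1/2}\leq\sqrt{tM},\qquad
b:=\max_i\Bigl(\sum_j\E V_{i,j}^2\Bigr)^{1/2}\leq\sqrt{t(1-\delta_N)N}.
\end{equation}

For a random variable or a random vector $f$, put $\|f\|_2=(\E|f|^2)^{1/2}$, where $|\cdot|$ is the Euclidean length. We say that $f$ has \emph{degree at most $k$} if each coordinate of $f$ is a polynomial of total degree at most $k$ in the entries of $\mV$.

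For a function $h$ of $\mV$, let $R_ih$ be its average over row $i$, that is, its conditional expectation given the other rows. Similarly, let $S_jh$ be its average over column $j$. These operators are orthogonal projections in $L^2$. The variable $R_ih$ is independent of row $i$, and $S_jh$ is independent of column $j$.

The first lemma is a standard consequence of the decomposition of \citet{Hoeffding:1948} and \citet{Efron:1981}. We include its proof.

\begin{lemma}\label{L:degree}
If a random variable $h$ has degree at most $k$, then
$$
\sum_{i=1}^M\|h-R_ih\|_2^2\leq k\|h\|_2^2
\qquad\text{and}\qquad
\sum_{j=1}^N\|h-S_jh\|_2^2\leq k\|h\|_2^2 .
$$
\end{lemma}

\begin{proof}
The rows are independent, so the projections $R_i$ commute. Expanding $I=\prod_i\bigl((I-R_i)+R_i\bigr)$ writes $h$ as the sum of the orthogonal terms
$$
h_T=\prod_{i\in T}(I-R_i)\prod_{i\notin T}R_i\,h,\qquad T\subset\{1,\dots,M\},
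$$
and $h-R_ih=\sum_{T\ni i}h_T$. If $|T|>k$, then each monomial of $h$ misses some row $i\in T$ and is annihilated by $I-R_i$, so $h_T=0$. Hence
$$
\sum_i\|h-R_ih\|_2^2=\sum_T|T|\,\|h_T\|_2^2\leq k\|h\|_2^2 .
$$
The same argument applies to columns.
\end{proof}

\begin{lemma}\label{L:norm}
For every integer $k\geq1$, we have $\E\|\mV\|^{2k}\leq M(a+b+2k)^{2k}$.
\end{lemma}

\begin{proof}
Put $\rho=a+b+2k$. We first show that if random vectors $f\in\RR^N$ and $g\in\RR^M$ have degree at most $k$, then
\begin{equation}\label{Bilinear}
\E(g'\mV f)\leq\rho\,\|f\|_2\|g\|_2 .
\end{equation}
Start from the identity
\begin{equation}\label{Split}
g_if_j=g_i\,(R_if_j)+(S_jg_i)\,f_j+(g_i-S_jg_i)(f_j-R_if_j)-(S_jg_i)(R_if_j).
\end{equation}
Multiply it by $V_{i,j}$, sum over $i$ and $j$, and take expectations. The left side becomes $\E(g'\mV f)$. We consider the four terms on the right in turn.

The first term contributes $\E(g'u)$, where $u_i=\sum_jV_{i,j}R_if_j$. The coefficient vector $(R_if_1,\dots,R_if_N)$ is independent of row $i$, whose entries are independent and centered. So
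$$
\|u\|_2^2=\sum_{i,j}\E(V_{i,j}^2)\,\|R_if_j\|_2^2
\leq\sum_j\|f_j\|_2^2\sum_i\E(V_{i,j}^2)\leq a^2\|f\|_2^2,
$$
and the contribution is at most $a\|f\|_2\|g\|_2$. Exchanging rows and columns, we see that the second term contributes at most $b\|f\|_2\|g\|_2$.

By $|V_{i,j}|\leq2$, the Cauchy--Schwarz inequality and Lemma \ref{L:degree}, the third term contributes at most
$$
2\Bigl(\sum_i\sum_j\|g_i-S_jg_i\|_2^2\Bigr)^{1/2}
\Bigl(\sum_j\sum_i\|f_j-R_if_j\|_2^2\Bigr)^{1/2}
\leq2k\,\|g\|_2\|f\|_2 .
$$

The fourth term is a function of the entries other than $V_{i,j}$, so it contributes zero. This proves \eqref{Bilinear}.

If $f$ has degree at most $k-1$, the choice $g=\mV f$ in \eqref{Bilinear} gives $\|\mV f\|_2\leq\rho\|f\|_2$. If $g$ has degree at most $k-1$, the choice $f=\mV'g$ gives $\|\mV'g\|_2\leq\rho\|g\|_2$. Now multiply a coordinate vector $e_i\in\RR^M$ successively by $\mV',\mV,\mV',\dots$, with $k$ factors in all. Before each multiplication the degree is at most $k-1$, and the final vector has squared length $e_i'(\mV\mV')^ke_i$. Thus $\E\bigl(e_i'(\mV\mV')^ke_i\bigr)\leq\rho^{2k}$, and
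$$
\E\|\mV\|^{2k}\leq\E\tr\bigl((\mV\mV')^k\bigr)\leq M\rho^{2k}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $k=\lceil N^{1/3}\rceil$ and $\varepsilon=N^{-1/6}$. By Lemma \ref{L:norm} and Markov's inequality,
$$
\Pr\bigl(\|\mV\|>e^{\varepsilon}(a+b+2k)\bigr)\leq Me^{-2k\varepsilon}\leq Ne^{-2N^{1/6}},
$$
which is summable in $N$. Since $a+b\leq2\sqrt N$, the Borel--Cantelli lemma shows that with probability one
\begin{equation}\label{Norm}
\|\mV\|\leq a+b+O(N^{1/3}).
\end{equation}

The rest is the perturbation argument of \citet{Bryc:2013}, who follow \citet{Silverstein:1994}. Write $\sigma_r(\cdot)$ for the $r$-th largest singular value. Weyl's inequality \citep[Theorem 3.3.16(c)]{Horn:1994} states that $|\sigma_r(\mA_1)-\sigma_r(\mA_2)|\leq\|\mA_1-\mA_2\|$ for any two matrices of the same size.

We have $\E\mC=2\mU\mW$, where $\mW$ is the $K\times N$ matrix with entries $\sqrt{M_r}\,p_r(j)$, and the $r$-th column of the $M\times K$ matrix $\mU$ is the indicator of subpopulation $r$ divided by $\sqrt{M_r}$. In particular $\sigma_{K+1}(\E\mC)=0$, so
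\begin{equation}\label{Bulk}
\sqrt{\La_{K+1}(N)}=\frac{\sigma_{K+1}(\mC)}{\sqrt M+\sqrt N}\leq\frac{\|\mV\|}{\sqrt M+\sqrt N}.
\end{equation}
Together with \eqref{Norm} and \eqref{ab}, this gives \eqref{Small}.

Let $r\leq K$. The columns of $\mU$ are orthonormal, so $\sigma_r(\E\mC)=2\sigma_r(\mW)$. By \eqref{Limits}, the $K\times K$ matrices $\mW\mW'/(MN)$ converge to $\mQ$, and hence $\sigma_r(\mW)/\sqrt{MN}\to\sqrt{\la_r}$. By \eqref{Norm}, $\|\mV\|/\sqrt{MN}=O(M^{-1/2})\to0$. Weyl's inequality now gives
$$
\left(\frac1{\sqrt M}+\frac1{\sqrt N}\right)\sqrt{\La_r(N)}
=\frac{\sigma_r(\mC)}{\sqrt{MN}}\to2\sqrt{\la_r},
$$
which is \eqref{Large}.
\end{proof}

\section{Conclusion}

The separation theorem, with its cutoff $(1+F)/2$, can be proved without any result from random matrix theory. The norm bound on which it rests follows from identity \eqref{Split}, and uses only the independence, boundedness and variances of the genotypes. The same argument gives the finite-sample bound \eqref{Finite}. For independent markers with continuously distributed allele frequencies, it also shows that the small eigenvalues eventually lie strictly below the cutoff.

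\begin{thebibliography}{99}

\bibitem[Bandeira et~al.(2026)]{Bandeira:2026}
Bandeira, A.S., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L., Wang, R., 2026. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem[Bandeira and van Handel(2016)]{Bandeira:2016}
Bandeira, A.S., van Handel, R., 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2479--2506.

\bibitem[Brailovskaya and van Handel(2024)]{Brailovskaya:2024}
Brailovskaya, T., van Handel, R., 2024. Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. 34, 1734--1838.

\bibitem[Bryc et~al.(2013)]{Bryc:2013}
Bryc, K., Bryc, W., Silverstein, J.W., 2013. Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. Theor. Popul. Biol. 89, 34--43. arXiv:1301.4511.

\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{Chafai:2018}
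Chafa\"{\i}, D., Tikhomirov, K., 2018. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields 170, 847--889.

\bibitem[Couillet et~al.(2011)]{Couillet:2011}
Couillet, R., Silverstein, J.W., Bai, Z., Debbah, M., 2011. Eigen-inference for energy estimation of multiple sources. IEEE Trans. Inform. Theory 57, 2420--2439.

\bibitem[Efron and Stein(1981)]{Efron:1981}
Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9, 586--596.

\bibitem[F\"uredi and Koml\'os(1981)]{Furedi:1981}
F\"uredi, Z., Koml\'os, J., 1981. The eigenvalues of random symmetric matrices. Combinatorica 1, 233--241.

\bibitem[Geman(1980)]{Geman:1980}
Geman, S., 1980. A limit theorem for the norm of random matrices. Ann. Probab. 8, 252--261.

\bibitem[Hoeffding(1948)]{Hoeffding:1948}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

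\bibitem[Horn and Johnson(1994)]{Horn:1994}
Horn, R.A., Johnson, C.R., 1994. Topics in Matrix Analysis. Cambridge University Press.

\bibitem[Lata{\l}a et~al.(2018)]{Latala:2018}
Lata{\l}a, R., van Handel, R., Youssef, P., 2018. The dimension-free structure of nonhomogeneous random matrices. Invent. Math. 214, 1031--1080.

\bibitem[Patterson et~al.(2006)]{Patterson:2006}
Patterson, N., Price, A.L., Reich, D., 2006. Population structure and eigenanalysis. PLoS Genet. 2, e190.

\bibitem[Silverstein(1994)]{Silverstein:1994}
Silverstein, J.W., 1994. The spectral radii and norms of large dimensional non-central random matrices. Comm. Statist. Stochastic Models 10, 525--532.

\bibitem[Tropp(2026)]{Tropp:2026}
Tropp, J.A., 2026. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

\bibitem[Webb and Lynch-Davies(2026)]{Webb:2026}
Webb, M., Lynch-Davies, M., 2026. Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.

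\bibitem[Yin et~al.(1988)]{Yin:1988}
Yin, Y.Q., Bai, Z.D., Krishnaiah, P.R., 1988. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Related Fields 78, 509--521.

\end{thebibliography}

\end{document}
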